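# The cost of separating a few strong knapsack facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chopra, Shim and Steffy separate the valid $1/k$-inequalities of a knapsack subproblem with $l$ variables by running through $O(l^{\lceil k/2\rceil})$ candidates. We ask how much of this exponent is necessary. For every fixed $k$, we find a most violated valid $1/k$-inequality, or a most violated $1/k$-facet, with $l^{\lceil k/4\rceil}(\log l)^{O_k(1)}$ arithmetic operations. This is nearly quadratic for $k=6$ and $k=8$, where we show separation to be at least as hard as 3SUM.

For large $k$ the exponent must be nearly linear, even on the master problem of order $n$, where all knapsack facets together are separated by one linear program. Assuming the Exponential Time Hypothesis, separating either class takes time $n^{\Omega(k/\log k)}$ for every sufficiently large fixed $k$. With no complexity assumption, every linear or semidefinite extended formulation of the relaxation given by either class has size $n^{\Omega(k/\log k)}$, for such $k$ and all large $n$ with $k+1$ dividing $n+1$. The proofs use a Fibonacci lattice to place a butterfly network among the superadditivity relations.

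## 1 Introduction

The feasible solutions of the *master knapsack problem* $K(n)$ are the integer points of

$$LP(n)=\Big\{t\in\mathbb R^n:\ \sum_{i=1}^n it_i=n,\ t\ge 0\Big\}.$$

Their convex hull is the *master knapsack polytope* $P(K(n))$. Its facets other than the non-negativity constraints are the *knapsack facets*. We write them as $\xi t\le 1$ with $\xi_1=0$ and $\xi_n=1$. Following Chopra, Shim and Steffy [4], a knapsack facet is a *$1/k$-facet* if $k$ is the least positive integer for which

$$\xi_i\in\{0,1/k,2/k,\dots,1\}\cup\{1/2\}\quad\text{for all } i. \tag{1}$$

It is *strict* if every $m/k\neq 1/2$ with $1\le m\le k$ is a coefficient. The *valid $1/k$-inequalities*, defined in Section 2, form a larger class satisfying (1). A *knapsack subproblem* keeps only the variables in a set $L\subseteq\{1,\dots,n\}$ of size $l$, and uses the projections $\xi_L$ of these inequalities.

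The $1/k$-facets with small $k$ stand out both in shooting experiments [4, 5] and in the worst case analysis of Shim, Chopra and Cao [19]. To use them as cutting planes one has to *separate* them: given $\hat t\in LP(n)$, decide whether one of them has $\xi\hat t>1$. In [4], the valid $1/k$-inequalities are separated by enumerating $O(l^{\lceil k/2\rceil})$ projections. The later paper [5] gives concise descriptions of the facets for $k$ dividing 6 or 8, again with separation in view. We know of no better exponent for general $k$, and of no lower bound.

We ask whether the exponent has to grow with $k$, and how fast. There are reasons to hope that it need not. All the knapsack facets of $K(n)$ are separated by a linear program with $O(n^2)$ constraints, and $P(K(n))$ is a projection of a path polytope with $O(n^2)$ arcs. The familiar source of hardness for knapsack cuts, as for cover inequalities [15], is the binary encoding of large weights, and the master problem has no large weights. We show that the exponent nevertheless lies between $\Omega(k/\log k)$ and $\lceil k/4\rceil$, where the lower bound assumes the Exponential Time Hypothesis (ETH).

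In Section 2, we construct a large family of strict $1/k$-facets and show how a point $\hat t$ can select among them.

In Section 3, we reduce the exponent of [4] to $\lceil k/4\rceil$ for every fixed $k$, at the price of logarithmic factors. The bounds $l^3$ and $l^4$ for $k=6$ and $k=8$ both become nearly quadratic. A polynomial improvement on this would carry over to 3SUM.

In Section 4, we encode an arbitrary labeling problem on a butterfly network with $\Theta(k)$ nodes in the $1/k$-facets. This is the main construction.

In Section 5, we derive the lower bounds, all for the master problem. Separation is NP-hard when $k$ is part of the input and W[1]-hard in $k$. Under ETH it takes time $n^{\Omega(k/\log k)}$ for every large fixed $k$. We also prove an unconditional bound of the same form on linear and semidefinite extended formulations, for large $n$ with $k+1$ dividing $n+1$.

Section 6 relates the remaining factor $\log k$ to the same factor in Marx's lower bound for sparse constraint satisfaction [17], and Section 7 concludes.

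## 2 Breakpoints of $1/k$-inequalities

Put $\xi_0=0$, and let $\Xi(n)$ be the polytope of vectors $\xi\in\mathbb R^n$ with $\xi_1=0$ and

$$\xi_i+\xi_{n-i}=1\qquad\text{for } 0\le i\le n, \tag{2}$$

$$\xi_i+\xi_j\le\xi_{i+j}\qquad\text{for } i+j\le n. \tag{3}$$

**Theorem 2.1 (Aráoz [1], Hunsaker [12])** *Every $\xi\in\Xi(n)$ gives a valid inequality $\xi t\le1$ for $P(K(n))$. The knapsack facets are the vertices of $\Xi(n)$.*

Every $\xi\in\Xi(n)$ is non-decreasing. Given (2), condition (3) is equivalent to

$$\xi_i+\xi_j+\xi_h\le 1\qquad\text{for } i+j+h=n,\quad i,j,h\ge0. \tag{4}$$

A *valid $1/k$-inequality* is a point of $\Xi(n)$ satisfying (1). Its *breakpoint* $a_m$ at *level* $m\in\{1,\dots,k\}$ is the first index $i$ with $\xi_i\ge m/k$. By (3), (4) and monotonicity,

$$a_i+a_j\ge a_{i+j}\ \text{ if } i+j\le k,\qquad a_i+a_j+a_h\ge n+1\ \text{ if } i+j+h=k+1. \tag{5}$$

Our lower bounds apply to several classes at once. A *$k$-family* is a class that contains all strict $1/k$-facets, and whose every member is a valid $1/k'$-inequality for some $k'\le k$. Examples are the $1/k$-facets, the valid $1/k$-inequalities, the $1/d$-facets with $d$ dividing $k$, and the $1/d$-facets with $d\le k$.

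### 2.1 Perturbed staircases

For the rest of this section, $k\ge3$, $\rho\ge1$ and $W$ are integers with

$$n+1=(k+1)W,\qquad W\ge 2k\rho,$$

and $g=W+\rho$. We perturb the breakpoints $a_m=mW$ of the staircase $\xi_i=\lfloor i/W\rfloor/k$.

**Lemma 2.2**

*(a) Let $\delta_1,\dots,\delta_k\in[-\rho,\rho]$ be integers with $\delta_m+\delta_{k+1-m}=0$ and*

$$\delta_i+\delta_j+\delta_h\ge0\qquad\text{whenever } i+j+h=k+1. \tag{6}$$

*Then there is a strict $1/k$-facet with breakpoints $a_m=mW+\delta_m$. It has $\xi_g=1/k$.*

*(b) Let $\xi$ be a valid $1/k'$-inequality with $k'\le k$ and $\xi_g\ne0$. Then $k'=k$ and $\xi_g=1/k$. Moreover, for $1\le m\le k/2$ and $|i-mW|\le k\rho$, the number $k(\xi_i-\xi_{i-1})$ is $1$ if $i=a_m$ and $0$ otherwise.*

**Proof.** Since $kg\le n$, every $\xi\in\Xi(n)$ has $\xi_g\le1/k$. Suppose that equality holds. For $0\le m\le k$, (2) and (3) give $\xi_{mg}\ge m/k$ and $\xi_{n-(k-m)g}\le m/k$. Hence

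$$\xi_i=m/k\qquad\text{for } mW+m\rho\le i\le (m+1)W-1-(k-m)\rho. \tag{7}$$

In (b), $0<\xi_g\le1/k<1/2$ forces $k'=k$ and $\xi_g=1/k$. By (7), $\xi_{mW-k\rho-1}=(m-1)/k$ and $\xi_{mW+k\rho}=m/k$. When $m\le k/2$, no value in (1) lies strictly between these two. This proves (b).

For (a), put $a_m=mW+\delta_m$ and $\xi_i=|\{m:a_m\le i\}|/k$. The $a_m$ increase strictly and $2\le a_1\le g<a_2$. The identity $a_m+a_{k+1-m}=n+1$ gives (2).

Suppose that $\xi_i=m/k$ and $\xi_j=m'/k$ are positive and $i+j\le n$. Then $a_m+a_{m'}\le n$, so $m+m'\le k$. By (6), $a_{m+m'}\le a_m+a_{m'}\le i+j$. This proves (3), whose other cases follow from monotonicity.

Finally, let $\xi$ be the midpoint of $\xi',\xi''\in\Xi(n)$. Both have the value $1/k$ at $g$, so both satisfy (7). Both are non-decreasing, so both are constant on every level set of $\xi$. Therefore $\xi'=\xi''=\xi$. Thus $\xi$ is a facet, and its coefficients are exactly $0,1/k,\dots,1$. □

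### 2.2 Selecting breakpoints

Let $A$ be a set of levels, each at most $k/2$. For $m\in A$, let $\Lambda_m\subseteq[-\rho,\rho]$ be a list of integers, with *rewards* $r_m:\Lambda_m\to\mathbb Z$. We say that a valid $1/k'$-inequality with $k'\le k$ *selects* $\delta\in\prod_{m\in A}\Lambda_m$ if $\xi_g\ne0$ and $a_m=mW+\delta_m$ for all $m\in A$.

**Lemma 2.3** *There are $\hat t\in LP(n)$ and $\varepsilon>0$ such that every valid $1/k'$-inequality $\xi$ with $k'\le k$ satisfies*

$$\xi\hat t=1+\varepsilon\sum_{m\in A}r_m(\delta_m)\ \text{ if $\xi$ selects $\delta$},\qquad \xi\hat t\le1\ \text{ if $\xi$ selects nothing}.$$

*The number of non-zero entries of $\hat t$, and the number of arithmetic operations needed to find them, are linear in the total size of the lists. The entries have a common denominator bounded by a fixed polynomial in $n$ and the largest absolute reward.*

**Proof.** Let $R=\sum_m\max|r_m|$ and $J_{m,\delta}=k(\xi_{mW+\delta}-\xi_{mW+\delta-1})$. Since $\xi_n=1$, there is $w\in\mathbb Z^n$ such that, on $\Xi(n)$,

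$$\xi w=\sum_{m\in A}\Big(\sum_{\delta\in\Lambda_m}(R+r_m(\delta))J_{m,\delta}-R\Big)+2Rk\,(k\xi_g-1).$$

The $J_{m,\delta}$ are non-negative and sum to at most $k$. So $\xi w\le0$ if $\xi_g=0$.

If $\xi_g\neq0$, then by Lemma 2.2(b) the last term vanishes. The term of level $m$ is $r_m(a_m-mW)$ if $a_m-mW\in\Lambda_m$, and $-R$ otherwise. Thus $\xi w$ is the total reward if $\xi$ selects something, and is at most zero if it does not.

It remains to turn $w$ into a point. Let $e_i$ be the unit vectors, with $e_0=0$, and let $I$ be the support of $w$ together with $1$. Put

$$u=w-\Big(\sum_i iw_i\Big)e_1,\qquad \varepsilon=\frac1{|I|(1+\|u\|_\infty)},\qquad \hat t=\frac1{|I|}\sum_{i\in I}(e_i+e_{n-i})+\varepsilon u.$$

Then $\hat t\in LP(n)$. By (2) and $\xi_1=0$, we have $\xi\hat t=1+\varepsilon\,\xi w$ on $\Xi(n)$. The number $1/\varepsilon$ is a common denominator. □

## 3 Separation for subproblems

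In this section $n$ is given in binary, $\hat t$ is supported on $L$ with $l\ge2$, and we count arithmetic operations and comparisons.

### 3.1 Halving the exponent

We use the meet-in-the-middle method of Horowitz and Sahni [11]. Its combination with dominance queries, for systems of linear inequalities, appears in Impagliazzo, Lovett, Paturi and Schneider [13].

Two standard facts are needed. First, every first-order formula over the integers with addition and order is equivalent to a Boolean combination of linear inequalities and congruences [18]. Second, for fixed $c$, a range tree on $N$ weighted points in $\mathbb R^c$ can be built in time $O(N\log^cN)$. It finds a heaviest point in a given orthant in time $O(\log^cN)$, and lists the points of the orthant with constant additional time per point [3].

**Theorem 3.1** *Fix $k$, and consider either the valid $1/k$-inequalities or the $1/k$-facets. There is a constant $c=c(k)$ such that a projection $\xi_L$ from this class maximizing $\xi_L\hat t$ can be found with $O(l^{\lceil k/4\rceil}\log^cl)$ operations. All violated projections can be listed, each encoded by $\lceil k/2\rceil$ indices, with constant additional time per projection.*

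**Proof.** Let $d=\lceil k/2\rceil$ and $\gamma_j=\min\{j/k,1/2\}$ for $0\le j\le d$. A non-decreasing sequence satisfying (1) and (2) is determined by integers $1\le b_1\le\dots\le b_d\le\lceil n/2\rceil$ through

$$\xi_i=\sum_{j:\ b_j\le i}(\gamma_j-\gamma_{j-1})\qquad\text{for } i<n/2.$$

Let $x_1<\dots<x_r$ be the indices $1\le i<n/2$ with $i\in L$ or $n-i\in L$. Put $x_0=0$ and $x_{r+1}=\lceil n/2\rceil$, and define $z_j$ by $x_{z_j-1}<b_j\le x_{z_j}$. As in [4], the projection $\xi_L$ and the tuple $z=(z_1,\dots,z_d)$ determine each other. Up to an additive constant,

$$\xi\hat t=\sum_{j=1}^d(\gamma_j-\gamma_{j-1})\sum_{i=z_j}^r(\hat t_{x_i}-\hat t_{n-x_i}). \tag{8}$$

The inner sums can be tabulated with $O(l)$ operations.

We next show that membership of $\xi$ in the class is a first-order property of $(b,n)$. For each value $\gamma$ in (1), the statement $\xi_i=\gamma$ is a Boolean combination of linear inequalities in $i,b,n$. So $\xi\in\Xi(n)$ is first-order.

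For facets, let $T(\xi)$ be the set of value triples $(\xi_i,\xi_j,\xi_h)$ for which (4) is tight. If $\xi\pm\eta\in\Xi(n)$, monotonicity gives $\eta_i=\psi(\xi_i)$ for some function $\psi$ on the values of $\xi$. Hence $\xi$ is a vertex if and only if the system

$$\psi(0)=0,\qquad \psi(\alpha)+\psi(\beta)+\psi(\gamma)=0\quad\text{for }(\alpha,\beta,\gamma)\in T(\xi)$$

has only the zero solution. The set $T(\xi)$ also determines which values occur, so it determines whether $\xi$ is a $1/k$-facet. For fixed $k$ there are finitely many possible sets $T$, and each condition $T(\xi)=T$ is first-order.

Whether $z$ comes from a member of the class is therefore a first-order property of $n$ and the $2d$ numbers $x_{z_j-1},x_{z_j}$. Eliminate the quantifiers. The property now depends only on the residues of these numbers modulo a fixed integer, and on which of a fixed list of linear inequalities hold. This splits the admissible tuples into a constant number of disjoint cases, each given by prescribed residues and a constant number of linear inequalities.

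Write $z=(z',z'')$, where each part has at most $\lceil d/2\rceil=\lceil k/4\rceil$ entries. In each case, list the $O(l^{\lceil k/4\rceil})$ choices of $z'$ and of $z''$ that have the prescribed residues. The inequalities take the form $U(z')\le V(z'')$ for vectors $U,V$ of constant dimension. The objective (8) is a weight of $z'$ plus a weight of $z''$.

Store the weighted points $U(z')$ in a range tree and make one query for each $z''$. This finds the maximum. To list the violated projections, treat $\xi\hat t>1$ as one more inequality. □

### 3.2 The cases $k=6$ and $k=8$

In the *weighted three-sum problem* we are given sets $Y_1,Y_2,Y_3$ of integers in $[-U,U]$, where $U\ge1$, with an integer weight on each element. We must decide whether some $y_m\in Y_m$ satisfy $y_1+y_2=y_3$ and have positive total weight. With unit weights this is 3SUM. When the sets are intervals, it is the problem of checking an upper bound on a $(\max,+)$-convolution.

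**Theorem 3.2** *For every fixed $k\ge6$, weighted three-sum reduces, with a linear number of operations, to the separation of any $k$-family on a subproblem with $l=O(|Y_1|+|Y_2|+|Y_3|)$ and $n=O(U)$.*

**Proof.** Let $\rho=16U$ and $W=2k\rho$. Put $\delta^0_1=6U$, $\delta^0_2=9U$, and $\delta^0_m=15U$ for $3\le m\le k/2$. Extend by $\delta^0_{k+1-m}=-\delta^0_m$. For $\delta^0$, the sum in (6) is zero on the levels $\{1,2,k-2\}$ and at least $3U$ on every other triple.

Apply Lemma 2.3 with $A=\{1,2,3\}$ and $\Lambda_m=\delta^0_m+Y_m$. As the total reward of $\delta_m=\delta^0_m+y_m$, take the total weight of $y_1,y_2,y_3$ minus $H(y_1+y_2-y_3)$, where $H$ is three times the largest absolute weight.

By (5), every selected triple has $y_1+y_2-y_3\ge0$. So a violated inequality yields a solution of positive weight. Conversely, suppose that $y_1+y_2=y_3$. Add $y_m$ to $\delta_m^0$ and subtract it from $\delta^0_{k+1-m}$, for $m=1,2,3$. This preserves (6), and Lemma 2.2(a) gives a strict $1/k$-facet selecting the triple. It is violated if the total weight is positive. □

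Thus for $k=6$ or $k=8$, separation with $O(l^{2-\epsilon})$ operations, where $0<\epsilon\le 1$, would solve 3SUM within the same bound.

## 4 A butterfly among the breakpoints

The relations (5) are all imposed at once. To encode a problem in them, we must make a chosen set of relations nearly tight and leave all others slack. The chosen set should be highly connected, and should use a constant fraction of the $k$ levels.

### 4.1 Levels and potentials

Let $s\ge1$ and $M=2^s$. The *butterfly* $B_s$ has nodes $(i,p,q)$ with $0\le i\le s$, $0\le p<2^i$ and $0\le q<2^{s-i}$. We call $i$ the *layer*, and identify the node with the open rectangle

$$\Big(\frac p{2^i},\frac{p+1}{2^i}\Big)\times\Big(\frac q{2^{s-i}},\frac{q+1}{2^{s-i}}\Big).$$

Two nodes are adjacent if they lie in consecutive layers and their rectangles meet.

The next proof uses convexity to exclude unwanted sums, an idea that goes back to Behrend [2]. It also uses a property of Fibonacci lattices known from numerical integration [20], which lets one linear map serve all the shapes of rectangle.

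**Lemma 4.1** *There are integers $0\le\lambda_v<80(s+1)M$ and $0\le\phi_v\le(s^2+1)M^2$, indexed by the nodes of $B_s$, such that the $\lambda_v$ are distinct and the following holds. If $uv$ is an edge and $\{u',v'\}\ne\{u,v\}$, with $u'=v'$ allowed, then*

$$\lambda_{u'}+\lambda_{v'}=\lambda_u+\lambda_v\quad\text{implies}\quad \phi_{u'}+\phi_{v'}>\phi_u+\phi_v. \tag{9}$$

*In particular, distinct edges have distinct sums $\lambda_u+\lambda_v$.*

**Proof.** Let $N$ be a Fibonacci number with $20M\le N<40M$, and let $F$ be its predecessor. Then $N^2-NF-F^2=\pm1$. We claim that, for integers $x,y$,

$$Fx+y\equiv0 \pmod N\ \text{ and }\ |x|,|y|,|xy|\le5M\quad\text{imply}\quad x=y=0. \tag{10}$$

Indeed, if $Fx+y=Nz$, then

$$N^2(x^2-xz-z^2)=\pm x^2-(N+2F)xy-y^2.$$

Since $5M\le N/4$, the right side has absolute value at most $N^2/16+3N^2/4+N^2/16<N^2$. So $x^2-xz-z^2=0$. As $\sqrt5$ is irrational, $x=z=0$, and then $y=0$.

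Put $f_i(p)=2^{s-i}p(p+1)/2$ and define

$$\lambda_{(i,p,q)}=2Ni+\big((Fp+q)\bmod N\big),\qquad \phi_{(i,p,q)}=M^2i^2+f_i(p)+f_{s-i}(q).$$

Each of the two $f$-terms lies in $[0,M^2/2]$. The stated bounds follow, and (10) shows that $\lambda$ is injective.

Let $uv$ be an edge between layers $i$ and $i+1$, and suppose that $\lambda_{u'}+\lambda_{v'}=\lambda_u+\lambda_v$. Two residues sum to less than $2N$, so the layers of $u'$ and $v'$ sum to $2i+1$. If these layers are not $i$ and $i+1$, the sum of their squares exceeds $i^2+(i+1)^2$ by at least $4$. The resulting gain of $4M^2$ outweighs the $f$-terms of $u$ and $v$, and (9) holds.

We may therefore assume that $u,u'$ lie in layer $i$ and $v,v'$ in layer $i+1$. Let

$$x=p_{u'}+p_{v'}-p_u-p_v,\qquad y=q_{u'}+q_{v'}-q_u-q_v.$$

Then $|x|<3\cdot2^i$, $|y|<3\cdot2^{s-i-1}$ and $Fx+y\equiv0\pmod N$. By (10), $x=y=0$.

We have $f_i(p)-f_i(p-1)=Mp/2^i$. So if $p/2^i<\theta<(p+1)/2^i$, then $p$ is the unique integer minimizer of $p'\mapsto f_i(p')-M\theta p'$. Choose a point $(\theta_1,\theta_2)$ common to the rectangles $u$ and $v$. Then $u$ and $v$ are the unique minimizers, in their respective layers, of

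$$w\mapsto\phi_w-M\theta_1p_w-M\theta_2q_w.$$

Compare $u$ with $u'$ and $v$ with $v'$, and add. At least one comparison is strict, and the linear terms cancel because $x=y=0$. This gives (9). □

### 4.2 Encoding a labeling problem

A *labeling problem* on $B_s$ with $D$ labels gives each node a set of permitted labels in $\{0,\dots,D-1\}$, and each edge a set of permitted pairs of such labels. A *solution* $\alpha$ is a labeling permitted at all nodes and edges. Given integer weights $\omega_v(\cdot)$ on the labels, its weight is $\omega(\alpha)=\sum_v\omega_v(\alpha_v)$.

**Theorem 4.2** *Let $k\ge10^4(s+1)M$ and $n+1=(k+1)W$ for an integer $W\ge k^3D^2$. Given a labeling problem on $B_s$ with $D$ labels, one can assign to each solution $\alpha$ a strict $1/k$-facet $\xi^\alpha$ of $P(K(n))$ so that the following holds. For every choice of weights there are $\hat t\in LP(n)$ and $\varepsilon>0$ such that*

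*(a) $\xi^\alpha\hat t=1+\varepsilon\,\omega(\alpha)$ for every solution $\alpha$;*

*(b) if no solution has positive weight, then $\hat t$ satisfies every valid $1/k'$-inequality with $k'\le k$.*

*For unit weights, $\hat t$ can be computed in time $n^{O(1)}$ and has a common denominator $n^{O(1)}$, with absolute constants in the exponents.*

**Proof.** Write $\kappa=k+1$. Give the nodes $v$ and the edges $e=uv$ the levels

$$m_v=\lceil0.3\kappa\rceil+\lambda_v\in[0.3\kappa,0.31\kappa],\qquad m_e=\kappa-m_u-m_v\in[0.38\kappa,0.4\kappa].$$

These levels are distinct by Lemma 4.1. Let $A$ be their set. Three levels of $A$ can sum to $\kappa$ only if two belong to nodes and one to an edge.

For a label $\beta$, put $\delta_v(\beta)=D^2\phi_v+\beta$ if $v$ lies in an even layer, and $\delta_v(\beta)=D^2\phi_v+D\beta$ otherwise. For an edge $uv$, the sum $\delta_u(\beta)+\delta_v(\beta')$ determines $(\beta,\beta')$ and is less than $D^2(\phi_u+\phi_v+1)$. Define the lists

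$$\Lambda_{m_v}=\{\delta_v(\beta):\beta\text{ is permitted at }v\},$$

$$\Lambda_{m_e}=\{-\delta_u(\beta)-\delta_v(\beta'):(\beta,\beta')\text{ is permitted at }e=uv\}.$$

Their elements have absolute value at most $\sigma=2D^2((s^2+1)M^2+1)$. Let $\rho=4\sigma$. Then $2k\rho\le k^3D^2\le W$, so Section 2 applies.

A choice $\delta$ from the lists determines a label $\alpha_v$ at each node. With $H=\sum_v\max|\omega_v|$, give it the total reward

$$\sum_v\omega_v(\alpha_v)-H\sum_{e=uv}(\delta_{m_u}+\delta_{m_v}+\delta_{m_e}). \tag{11}$$

This is a sum of functions of single $\delta_m$. Let $\hat t$ and $\varepsilon$ be given by Lemma 2.3.

If an inequality selects $\delta$, then each parenthesis in (11) is a non-negative integer by (5). If one of them is positive, the reward is at most zero. If all vanish, then $\alpha$ is a solution and the reward is $\omega(\alpha)$. This proves (b).

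Now let $\alpha$ be a solution. Put $\delta_{m_v}=\delta_v(\alpha_v)$ and $\delta_{m_e}=-\delta_{m_u}-\delta_{m_v}$. For the levels outside $A$, put

$$\delta_m=4\sigma\ \text{ if } m\le\kappa/4,\qquad \delta_m=2\sigma\ \text{ if }\kappa/4<m<\kappa/2.$$

Extend by $\delta_{\kappa-m}=-\delta_m$. We check (6) for levels $i\le j\le h$ with sum $\kappa$.

1. If $h\ge3\kappa/4$, then $i,j\le\kappa/4$, and the sum is at least $4\sigma+4\sigma-4\sigma$.
2. If $\kappa/2\le h<3\kappa/4$, then $i\le\kappa/4$ and $j<\kappa/2$, and the sum is at least $4\sigma-\sigma-2\sigma$.
3. If $h<\kappa/2$ and one of the levels is outside $A$, the sum is at least $2\sigma-\sigma-\sigma$.
4. Otherwise the levels are $m_{u'},m_{v'},m_e$ with $e=uv$ and $\lambda_{u'}+\lambda_{v'}=\lambda_u+\lambda_v$. The sum is zero if $\{u',v'\}=\{u,v\}$. If not, (9) gives
$$\delta_{m_{u'}}+\delta_{m_{v'}}\ge D^2(\phi_u+\phi_v+1)>-\delta_{m_e}.$$

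Lemma 2.2(a) now gives a strict $1/k$-facet $\xi^\alpha$ that does not depend on the weights. It selects a choice of reward $\omega(\alpha)$, which proves (a). The last assertion follows from Lemma 2.3, since $k,D,\rho\le n$. □

### 4.3 Routing

We now transfer a constraint satisfaction problem (CSP) to the butterfly. The method is due to Marx [17]. Curticapean, Döring, Neuen and Wang [6] carried it out on Beneš networks. We include the short version that we need.

Call the nodes $(0,0,q)$ *inputs* and the nodes $(s,p,0)$ *outputs*. Divide the unit square into $M^2$ equal squares. The rectangles containing square $(p,q)$ form a path from input $q$ to output $p$. Each rectangle has area $1/M$, so each node lies on exactly $M$ of these paths.

Consider a CSP with $\nu$ variables over a domain of size $D_0$, each occurring in some constraint. Place each variable at an input and each constraint at an output. For each occurrence of a variable in a constraint, add the variable to the *bag* of every node on the path between them. The *load* is the largest size of a bag.

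The labels of a node are the assignments to its bag. At an output we permit only the assignments satisfying the constraints placed there. An edge permits the pairs that agree on their common variables. The nodes whose bags contain a given variable form a connected subgraph. So the solutions of this labeling problem correspond bijectively to those of the CSP, and $D=D_0^{\text{load}}$ labels suffice.

**Lemma 4.3**

*(a) Suppose that each constraint has at most $\Delta$ variables and each variable occurs in at most $\Delta$ constraints. If $\nu$ is large enough in terms of $M$ and $\Delta$, there is a placement of load at most $2\Delta\nu/M$.*

*(b) Suppose that $s$ is even, each constraint has two variables, and there are at most $2^{s/2}$ variables and at most $2^{s/2}$ constraints. Then there is a placement of load at most $2$.*

*Both placements can be found in polynomial time.*

**Proof.** (a) Spread the variables as evenly as possible over the inputs. The *type* of a constraint is the list of the inputs of its variables. There are at most $\tau=(M+1)^\Delta$ types. Spread the constraints of each type as evenly as possible over the outputs. The path between a given input and a given output then carries at most $\Delta(\nu/M+1)/M+\Delta\tau$ occurrences. Hence the load is at most $\Delta\nu/M+\Delta+M\Delta\tau$.

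(b) Place the variables at distinct inputs and the constraints at distinct outputs, using only multiples of $2^{s/2}$. The paths through a node in layer $i$ join $2^i$ consecutive inputs to $2^{s-i}$ consecutive outputs. So they involve at most one variable or at most one constraint. □

## 5 Worst case analysis of separation

For each $k$, fix a $k$-family $\mathcal F_k$. Throughout this section the point $\hat t$ is written out as a vector of length $n$. The master problem is the subproblem with $l=n$, so the bounds also hold for subproblems, with $l$ in place of $n$.

### 5.1 Running time

We use ETH through the following standard consequence of the sparsification lemma [14] (see also [7, Chapter 14]). There is $\eta>0$ such that 3-SAT on $\nu$ variables, each in at most three clauses, cannot be solved in time $O(2^{\eta\nu})$.

**Theorem 5.1** *Consider the problem of deciding whether a rational point $\hat t\in LP(n)$ violates a member of $\mathcal F_k$.*

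*(a) With $k\le n$ part of the input, the problem is NP-hard, and it is W[1]-hard with parameter $k$.*

*(b) Assuming ETH, there is $\gamma>0$ such that, for every sufficiently large fixed $k$, the problem cannot be solved in time $O(n^{\gamma k/\log k})$.*

*Both statements hold even if $k+1$ divides $n+1$ and $\hat t$ has a common denominator bounded by a fixed polynomial in $n$.*

**Proof.** With unit weights, the point of Theorem 4.2 violates a member of $\mathcal F_k$ if and only if the labeling problem has a solution. We apply this with $W=k^3D^2$.

(a) Finding a clique of size $r$ in a graph with $D_0$ vertices is NP-hard, and W[1]-hard in $r$ [7]. It is a CSP with $r$ variables and $\binom r2$ binary constraints. Apply Lemma 4.3(b) with $M=O(r^4)$ and $D=D_0^2$, and take $k=10^4(s+1)M$. The reduction takes polynomial time, and $k$ depends only on $r$.

(b) Given $k$, choose the largest $s$ with

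$$10^4(s+1)2^s\le k. \tag{12}$$

Then $M=\Theta(k/\log k)$. Apply Lemma 4.3(a) with $\Delta=3$ to a 3-SAT instance on $\nu$ variables. We obtain $D\le2^{6\nu/M}$, and hence $n=O(2^{12\nu/M})$ for fixed $k$. The construction takes time $\nu^{O(1)}2^{O(\nu/M)}$, with absolute constants in the exponents.

Separation in time $O(n^{\eta M/24})$ would decide the constructed instance in time $O(2^{\eta\nu/2})$. Once $M$ is large enough, this contradicts ETH. □

### 5.2 Extended formulations

Let

$$Q_k(n)=\{t\in LP(n):\ \xi t\le1\text{ for all }\xi\in\mathcal F_k\}.$$

A *semidefinite extended formulation of size $r$* represents a set as an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. A linear extended formulation with $r$ inequalities is a special case. We use three published results.

1. (Gouveia, Parrilo and Thomas [9].) Suppose that a polytope has such a formulation of size $r$. Then every matrix of slacks of its points in its valid inequalities has positive semidefinite (psd) rank at most $r+1$.

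2. (Lee, Raghavendra and Steurer [16].) Let $f:\{0,1\}^\nu\to\mathbb R_{\ge0}$, and let $d\ge2$ be the least degree of a sum of squares of polynomials that agrees with $f$ on the cube. There is $C_f>0$ with the following property for all $D_0\ge2\nu$. The matrix $(f(x_S))$, indexed by the increasing sequences $S\in\{1,\dots,D_0\}^\nu$ and by $x\in\{0,1\}^{D_0}$, has psd rank at least $C_f(D_0/\log D_0)^{(d-2)/4}$.

3. (Grigoriev [10].) There are constants $\Delta\ge2$ and $\eta_0>0$ such that, for arbitrarily large $\nu$, some unsatisfiable system of parity equations in $\nu$ Boolean variables has no sum-of-squares refutation of degree less than $\eta_0\nu$. Each equation has at most $\Delta$ variables, and each variable occurs in two equations. In particular, if $f$ is the number of violated equations minus one, then $f\ge0$ and the degree $d$ above is at least $\eta_0\nu$.

Parity systems of this kind were used to bound extension complexity by Göös, Jain and Watson [8].

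**Theorem 5.2** *There is $\gamma>0$ with the following property. For every sufficiently large $k$, and every sufficiently large $n$ (in terms of $k$) with $k+1$ dividing $n+1$, every semidefinite extended formulation of $Q_k(n)$ has size at least $n^{\gamma k/\log k}$.*

**Proof.** Choose $s$ as in (12). Fix one of Grigoriev's systems, with $\nu$ large enough for Lemma 4.3(a) and with $\eta_0\nu\ge4$. Let $f$ be its function. Given $n+1=(k+1)W$, let $D_0$ be the largest integer with $k^3D_0^{4\Delta\nu/M}\le W$. For large $n$ we have $D_0\ge n^{M/(5\Delta\nu)}$.

Consider the CSP with variables $S_1,\dots,S_\nu\in\{1,\dots,D_0\}$ that has one constraint on the variables of each equation and permits all values. Route it by Lemma 4.3(a). The resulting labeling problem has $D\le D_0^{2\Delta\nu/M}$ labels, so Theorem 4.2 applies. Its solutions are all the sequences $S$, and they give facets $\xi^S\in\mathcal F_k$.

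Fix $x\in\{0,1\}^{D_0}$ and write $x_S=(x_{S_1},\dots,x_{S_\nu})$. Whether $x_S$ violates a given equation depends only on the label of the output holding that equation. Hence there are node weights with $\omega(S)=-f(x_S)$ for all $S$.

No solution has positive weight. So Theorem 4.2 gives a point $\hat t^x\in Q_k(n)$ and $\varepsilon_x>0$ with

$$1-\xi^S\hat t^x=\varepsilon_xf(x_S)\qquad\text{for all } S.$$

Positive scaling of columns preserves psd rank. For large $n$, a formulation of size $r$ must therefore satisfy

$$r+1\ge C_f\Big(\frac{D_0}{\log D_0}\Big)^{\eta_0\nu/8}\ge D_0^{\eta_0\nu/10}\ge n^{\eta_0M/(50\Delta)}.$$

Since $M=\Theta(k/\log k)$, the theorem follows. □

In contrast, $P(K(n))$ has a linear extended formulation with $n(n+1)/2$ inequalities. Take the unit flows from $0$ to $n$ on the arcs $(i,j)$ with $0\le i<j\le n$, and let $t_h$ be the total flow on the arcs of length $h$.

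## 6 Remarks

**The logarithmic factor.** Marx [17] showed that, under ETH, binary CSPs with $r$ constraints over a domain of size $D$ cannot be solved in time $f(r)D^{o(r/\log r)}$ for any function $f$. One might hope to avoid this logarithm here, because (5) has $\Theta(k^2)$ relations. We show that only $O(k)$ of them matter at a time.

Let $k=2d$ be even. By [4, Lemma 4.1], the valid $1/k$-inequalities correspond to the integer vectors $a=(a_1,\dots,a_d)$ that satisfy $2\le a_1\le\dots\le a_d\le(n+1)/2$ and those relations (5) whose levels are at most $d$.

**Proposition 6.1** *For every $\epsilon\in(0,1)$ there is $\Delta$ with the following property. For each fixed even $k$, one can list in time $O(n^{\epsilon k}\log^kn)$ a family of boxes covering all these vectors, such that on each box all but $\Delta k$ of the inequalities are redundant.*

**Proof.** Call an inequality *proper* if it has three distinct variables. Only $O(k)$ inequalities are not proper, and any two variables lie together in at most three proper ones. Choose an integer $\Delta_0$ with $(1-\epsilon^2)^{\Delta_0/5}\le\epsilon$.

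Fix a solution $a$. For each variable, mark the $\Delta_0$ proper inequalities containing it that have the least slack at $a$. If a variable lies in fewer than $\Delta_0$ of them, mark them all and give the variable the interval $[1,n]$.

For each remaining variable $a_j$, let $w_j$ be the largest slack among the inequalities marked for it. At least $\Delta_0/5$ of these have pairwise disjoint pairs of other variables. Put each variable into a set $S$ independently with probability $\epsilon$. Then add each remaining variable for which none of its pairs was sampled. The expected size of $S$ is at most $2\epsilon d$, so some outcome has $|S|\le\epsilon k$.

Fix the variables of $S$ at their values. Any variable $a_j$ not yet given an interval or a value has a marked inequality with both other variables in $S$. This inequality supplies a number $z_j$ with $|a_j-z_j|\le w_j$. Partition the integers of $[1,n]$ into $O(\log n)$ intervals, each of diameter at most a third of its distance from $z_j$. Give $a_j$ the interval containing it, which has diameter at most $w_j/3$.

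An unmarked proper inequality has slack at least $w_j$ for each of its three variables, so it holds throughout the resulting box. Thus only $\Delta_0d+O(k)$ inequalities can fail on the box.

For fixed $k$, there are $O(n^{\epsilon k}\log^kn)$ choices of $S$, its values, the inequalities defining the $z_j$, and the intervals. List the corresponding boxes, and keep those on which at most $\Delta k$ inequalities can fail. □

Suppose that $\hat t$ has a common denominator $n^{O(1)}$, as in Theorem 5.1. Introduce $d$ further variables for the partial sums of the objective. On each box, separation becomes a CSP with $O(\Delta k)$ ternary constraints over a domain of size $n^{O(1)}$. Such a CSP is easily made binary.

An $f(r)D^{o(r)}$ algorithm for binary CSPs would therefore separate the valid $1/k$-inequalities at these points, for even $k$, with exponent $o(k)$. In this setting, the logarithm cannot be removed from Theorem 5.1(b) without also removing it from Marx's bound.

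**Exact separation.** Our lower bounds concern deciding whether a member of the specified class is violated. They do not apply to a routine that may return any violated valid inequality. On the master problem, such a routine only has to maximize $\xi\hat t$ over $\Xi(n)$.

**Constants.** The constant $c(k)$ in Theorem 3.1 comes from quantifier elimination, and we have not tried to optimize it. Theorem 4.2 needs a large $k$ and says nothing about $k=6$ or $k=8$. For these values the relevant hardness result is Theorem 3.2.

## 7 Conclusion

For fixed $k$, the $1/k$-facets and the valid $1/k$-inequalities of a knapsack subproblem can be separated with exponent $\lceil k/4\rceil$, which is $2$ for $k=6$ and $k=8$. For large $k$, the exponent is $\Omega(k/\log k)$ under ETH, even on the master problem. When $n$ is large and $k+1$ divides $n+1$, the same order is unconditionally necessary for extended formulations of the corresponding relaxations, although the master knapsack polytope has a formulation of quadratic size. Whether separation is possible with exponent $o(k)$ remains open.
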